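\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\SetKwInput{Requires}{Requires}

\title{Perfect sampling from rapid mixing\\
without computing the stationary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"obel, Liu, Manurangsi and Pappik proved that a Markov chain on $\Omega$ with
mixing time $T$ yields a perfect sampler with expected running time
$O(T\ln(|\Omega|/\pi_*))$, where $\pi_*$ is the least nonzero stationary
probability. For reversible chains, $T$ can be replaced by the inverse of the
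absolute spectral gap.

We give a shorter, self-contained proof of both bounds. Their sampler
occasionally solves a linear system to find the stationary distribution. Ours
never computes that distribution: it is the classical multigamma coupler,
applied to a long block of steps. The analysis consists of a geometric series
and one inequality that serves both cases.
\end{abstract}

\section{Introduction}

A perfect sampler for a distribution $\pi$ is a randomized algorithm that halts
with probability one and whose output has law exactly $\pi$. Running a Markov
chain for a fixed number of steps usually gives only an approximation of $\pi$.
The classical ways to remove the error use additional structure, such as a
deterministic approximate counter~\cite{JVV86} or a coupling whose coalescence
can be detected~\cite{PW96}.

G\"obel, Liu, Manurangsi and Pappik~\cite{GLMP24} showed that rapid mixing is
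enough. They write $\pi$ as a mixture of the law of a long run of the chain and
a residual distribution of tiny weight. In the rare event that the residual is
needed, they obtain it from two brute-force computations. Powers of the
transition matrix give the law of the run, and Gaussian elimination gives
$\pi$. This suggests a question.
\begin{quote}
Does the sampler ever need to know the distribution that it samples from?
\end{quote}

The literature on regeneration contains a sampler that does not. Suppose that
every row of a transition kernel dominates a fixed multiple of one distribution
$\nu$; this is called a \emph{minorization}. The kernel then splits into $\nu$
and a residual kernel~\cite{AN78,Num78}, and a draw from $\nu$ followed by a
geometric number of residual steps is exactly stationary. This is the
\emph{multigamma coupler} of Murdoch and Green~\cite{MG98}. For the series
behind it, see~\cite{AGT92,BR01} and especially
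\cite[Corollary~1 and Algorithm~I]{HR04}. The idea of building $\nu$ from the
transitions out of a distinguished state appears in~\cite{MTY95}.

The usual obstacle is that $\nu$ and the residual kernel are hard to sample.
Lee, Doucet and {\L}atuszy\'nski~\cite{LDL14} overcome it with a Bernoulli
factory when some fixed state is reached in one step from everywhere with
probability at least $\beta$. Their cost is $O(1/\beta)$, and
$1/\beta\ge|\Omega|$ for a chain whose stationary distribution is uniform on
$\Omega$. For spin systems, Anand and Jerrum~\cite{AJ22} and Liu, Wang, Yin and
Zhou~\cite{LWYZ26} sample residual distributions recursively, under spatial
mixing and coupling independence respectively. For the general theorem below,
the only proof we know of is the one in~\cite{GLMP24}.

\subsection{Our contributions}

We reprove the main theorem of~\cite{GLMP24} in the model of that paper. One
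step of the chain takes constant time to simulate, and the whole transition
matrix takes time $O(|\Omega|^4)$ to compute. Arithmetic operations and biased
coin flips have unit cost. Like theirs, our sampler is given the parameters in
the bound and a starting state of positive stationary probability. For an
irreducible chain, any state will do.

\begin{theorem}[{\cite[Theorem~1]{GLMP24}}]\label{thm:main}
Let $P$ be a Markov chain on a finite set $\Omega$ with stationary distribution
$\pi$, and let $\pi_*$ be the least nonzero value of $\pi$.
\begin{enumerate}
\item[(a)] If, from every state, $T$ steps bring the chain within total
variation distance $1/4$ of $\pi$, then $\pi$ has a perfect sampler with
expected running time $O\bigl(T\ln\frac{|\Omega|}{\pi_*}\bigr)$.
\item[(b)] If $P$ is reversible with absolute spectral gap $\gamma_*>0$, then
$\pi$ has a perfect sampler with expected running time
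$O\bigl(\frac1{\gamma_*}\ln\frac{|\Omega|}{\pi_*}\bigr)$.
\end{enumerate}
\end{theorem}

Our observation is that, for a suitable power $P^t$, the obstacle to the
multigamma coupler disappears. All rows of $P^t$ are nearly equal, so one of
them can serve as $\nu$, and we sample it by running the chain. A residual step
involves just two rows of $P^t$, and it is so rare that we can afford to compute
them. The idea of paying for brute force with a small probability is taken
from~\cite{GLMP24}.

The resulting proof is simpler than the original in two respects.
\begin{itemize}
\item \emph{The computation of $\pi$ is gone.} There is no oracle for the target
distribution and no linear system to solve. The only brute-force computation
left is repeated multiplication of a vector by $P$, which the original sampler
needs as well.
\item \emph{One estimate covers both parts.} The original bounds the uniform
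mixing time by two routes. For~(a) it quotes submultiplicativity and converts
$\ell_1$ error to $\ell_\infty$ error. For~(b) it proves an identity between the
$\ell_\infty$ and $\ell_2$ distances and then uses the decay of the latter. We
replace both routes by the fact that a block of steps halves a norm.
\end{itemize}
The price is that a mixture of two terms becomes a geometric series. The
original proof is already short, and we claim no novelty for the coupler or for
the contraction estimates, which are of the textbook kind
\cite[Chapters~4 and~12]{LP17}. The contribution is to derive
Theorem~\ref{thm:main} from them. We prove everything we use, apart from the
spectral theorem for symmetric matrices in part~(b).

\subsection{Research directions}

Our sampler still reads the transition matrix on rare occasions. We do not know
a comparably short argument that only simulates the chain. The proof also uses
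the Markov property, so it does not replace the more general reductions
of~\cite{GLMP24}, on which their separate theorem about perfect matchings rests.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sampler} gives the
sampler and analyzes it under a minorization, which
Section~\ref{sec:minor} derives from either hypothesis.
Section~\ref{sec:main} chooses the parameters.

\section{Preliminaries}\label{sec:prelim}

We assume $|\Omega|\ge2$, since otherwise there is nothing to sample.
Distributions are row vectors, functions are column vectors, and $\delta_x$ is
the point mass at $x$. Let $S$ be the support of $\pi$, and let $o\in S$ be the
given starting state.

\begin{observation}\label{obs:support}
The chain never leaves $S$: if $x\in S$ and $P(x,y)>0$, then
$\pi(y)\ge\pi(x)P(x,y)>0$.
\end{observation}

We may therefore regard $P$ as a chain on $S$ in the analysis. The algorithm
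does not need to know $S$.

The hypothesis of part~(a) says that $T$ is a positive integer with
$\sum_z|P^T(x,z)-\pi(z)|\le\frac12$ for every $x$. In part~(b), reversibility
means $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$. As in~\cite{GLMP24}, the
absolute spectral gap is defined for irreducible chains. It is the least value
of $1-|\lambda|$ over the eigenvalues $\lambda\ne1$ of $P$.

\section{Perfect sampling from a minorization}\label{sec:sampler}

Suppose that an integer $t\ge1$ and a number $0<\eps\le\frac12$ satisfy
\begin{equation}\label{eq:minor}
P^t(x,y)\ \ge\ (1-\eps)\,P^t(o,y)\qquad\text{for all }x,y\in S.
\end{equation}
Put $\nu=P^t(o,\cdot)$, and for $x\in S$ define $R(x,\cdot)$ by
\begin{equation}\label{eq:split}
P^t(x,\cdot)=(1-\eps)\,\nu+\eps\,R(x,\cdot).
\end{equation}
The vector $R(x,\cdot)$ sums to one, vanishes outside $S$ by
Observation~\ref{obs:support}, and is nonnegative by~\eqref{eq:minor}. So $R$ is
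a transition matrix on $S$. Algorithm~\ref{alg} draws from $\nu$ and then takes
a geometric number of steps of $R$, usually none.

\begin{algorithm}[ht]
\caption{The multigamma coupler for $P^t$}\label{alg}
\DontPrintSemicolon
\Requires{a state $o\in S$, and $t,\eps$ satisfying~\eqref{eq:minor}.}
Run the chain for $t$ steps from $o$, and let $X$ be the state reached\;
\While{a fresh coin with heads probability $\eps$ shows heads}{
  Compute the matrix $P$ and the vector
  $R(X,\cdot)=\eps^{-1}\bigl(\delta_X-(1-\eps)\delta_o\bigr)P^t$\;
  Replace $X$ by a sample from $R(X,\cdot)$\;
}
\Return $X$\;
\end{algorithm}

\begin{theorem}\label{thm:sampler}
Under~\eqref{eq:minor}, Algorithm~\ref{alg} is a perfect sampler for $\pi$ with
expected running time $O\bigl(t+\eps(|\Omega|^4+t|\Omega|^2)\bigr)$.
\end{theorem}

\begin{proof}
The loop is executed exactly $j$ times with probability $(1-\eps)\eps^j$, and in
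that case the output has law $\nu R^j$. So the algorithm halts with probability
one, and its output has law $\sum_{j\ge0}(1-\eps)\eps^j\nu R^j$.

Averaging~\eqref{eq:split} over $x\sim\pi$ gives
$\pi=\pi P^t=(1-\eps)\nu+\eps\,\pi R$. Substituting this identity into itself
repeatedly, we get
\[
\pi=\sum_{j=0}^{m-1}(1-\eps)\eps^j\,\nu R^j+\eps^m\,\pi R^m
\qquad\text{for every }m\ge1.
\]
The last term is nonnegative and has total mass $\eps^m\to0$. Hence the output
has law $\pi$.

Line~1 takes time $O(t)$. One execution of the loop computes $P$, multiplies a
vector by $P$ a total of $t$ times, and samples from a list of $|\Omega|$
probabilities. This takes time $O(|\Omega|^4+t|\Omega|^2)$. The expected number
of executions is $\eps/(1-\eps)\le2\eps$.
\end{proof}

\section{Minorization from mixing}\label{sec:minor}

Let $L=T$ under the hypothesis of part~(a), and let $L=\lceil1/\gamma_*\rceil$
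under that of part~(b).

\begin{proposition}\label{prop:minor}
For every $0<\eps\le\frac12$, inequality~\eqref{eq:minor} holds with $t=kL$,
where $k=\bigl\lceil\log_2\frac{2}{\eps\pi_*^2}\bigr\rceil$.
\end{proposition}

\begin{proof}
Call a function $g\colon S\to\mathbb R$ \emph{centered} if $\pi g=0$. Since
$\pi P=\pi$, the matrix $P$ maps centered functions to centered functions. In
each case there is a norm with $\|P^Lg\|\le\frac12\|g\|$ for all centered $g$.
\begin{enumerate}
\item[(a)] Take $\|g\|=\max_x|g(x)|$. For every $x$,
\[
|(P^Tg)(x)|=\Bigl|\sum_z\bigl(P^T(x,z)-\pi(z)\bigr)g(z)\Bigr|\le\tfrac12\|g\|.
\]
\item[(b)] Take the norm of the inner product
$\langle g,h\rangle=\sum_x\pi(x)g(x)h(x)$, for which $P$ is self-adjoint by
reversibility. By irreducibility, $Ph=h$ only for constant $h$ (consider a state
where $h$ is largest). A centered $g$ is orthogonal to the constants, so the
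spectral theorem gives $\|P^Lg\|\le(1-\gamma_*)^L\|g\|\le e^{-1}\|g\|$.
\end{enumerate}
Both norms satisfy $\pi_*\max_x|g(x)|\le\|g\|\le\max_x|g(x)|$.

Fix $y\in S$ and let $g(z)=\mathbf 1[z=y]-\pi(y)$. This function is centered and
has $\|g\|\le1$. So for every $x\in S$,
\[
|P^t(x,y)-\pi(y)|=|(P^{kL}g)(x)|\le\frac{2^{-k}}{\pi_*}
\le\frac\eps2\,\pi_*\le\frac\eps2\,\pi(y).
\]
Using this bound once at $x$ and once at $o$, we obtain
\[
P^t(x,y)\ge\Bigl(1-\frac\eps2\Bigr)\pi(y)
\ge(1-\eps)\Bigl(1+\frac\eps2\Bigr)\pi(y)\ge(1-\eps)P^t(o,y).\qedhere
\]
\end{proof}

\section{Perfect sampling from rapid mixing}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps=|\Omega|^{-4}$. By Proposition~\ref{prop:minor},
inequality~\eqref{eq:minor} holds with
$t=O\bigl(L\ln\frac{|\Omega|}{\pi_*}\bigr)$. By Theorem~\ref{thm:sampler},
Algorithm~\ref{alg} is then a perfect sampler for $\pi$ with expected running
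time $O(t)$. Finally, $L=T$ in part~(a) and $L\le2/\gamma_*$ in part~(b).
\end{proof}

\begin{remark}
Two refinements stated in~\cite{GLMP24} carry over. First, the time bound also
holds with probability at least $1-|\Omega|^{-4}$, because the loop is entered
only with probability $\eps$. Second, if computing $P$ takes time
$O(|\Omega|^c)$ for some other constant $c\ge2$, then $\eps=|\Omega|^{-c}$ gives
the same expected running time up to a constant factor.
\end{remark}

\end{document}
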